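# Exact Model Reduction for Open Quantum Dynamics in Detailed Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finite-dimensional Lindblad dynamics obeying Kubo–Martin–Schwinger (KMS) detailed balance, and ask which models result from reducing them exactly to their output algebra. Classically, every lumping of a reversible chain is reversible. We show that a reduced quantum model with nondegenerate (full-rank) noise comes from a KMS detailed-balanced one *if and only if* its minimal linear model is diagonalizable with real eigenvalues. In particular, every Markov chain with positive rates and a real diagonalizable rate matrix arises in this way, whatever its stationary currents. The spectral condition disappears once any error is allowed. Every Lindblad generator on $N$ qubits, Hamiltonian ones included, is reproduced to relative error $\epsilon$, uniformly over joint states, by a subsystem of a KMS detailed-balanced model with $2N+7\log_2(1/\epsilon)+O(1)$ additional qubits. No locality constraint is imposed on the larger models. We also exhibit a model obeying the stronger Gelfand–Naimark–Segal (GNS) condition whose output algebra is a qubit, but whose output observables follow no detailed-balanced dynamics of that qubit.

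## 1 Introduction

### 1.1 Context and motivation

Detailed balance is the usual dynamical criterion for equilibrium. For Markov chains it is inherited under exact reduction: if a function of a reversible chain is itself Markovian, then it is reversible [1, 2]. A stationary current in a reduced model therefore shows that the underlying dynamics is irreversible.

Quantum dynamical semigroups admit several notions of detailed balance [3, 4]. The KMS condition has become central, as it is obeyed by recent quantum Gibbs samplers [5, 6] and by master equations proposed for many-body thermalization [7].

Grigoletto, Tao, Ticozzi and Viola [8] developed exact model reduction (MR) for Lindblad dynamics. They project the generator onto the algebra generated by the Heisenberg trajectories of the observables of interest, and prove that the result is of Lindblad form. This algebra is determined by *observable-dependent symmetries*, which need not be symmetries of the generator or of its stationary state. The classical inheritance argument is then unavailable, and we ask: *which models are exact reductions of a quantum model in detailed balance?*

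**Key advances.** We answer this question for the KMS condition and reduced models with nondegenerate noise, an open and dense class. The minimal linear model must be diagonalizable with real spectrum, because it is the restriction of a self-adjoint operator. We prove that there is no other constraint. For approximate reductions we show that there is no constraint at all, with no assumption on the noise. Thus a finite-precision experiment of finite duration on a subsystem cannot refute KMS detailed balance of the whole by exhibiting any particular Lindblad dynamics.

**Related work.** The framework of [8] has been extended to controlled and approximate dynamics [9, 10]. Takesaki's theorem [11] identifies the subalgebras that admit a state-preserving conditional expectation, and on these detailed balance is inherited. Detailed-balance properties have also been transferred between systems through couplings [12]. We know of no description of what can happen on a general subalgebra.

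The theory of lifts [13, 14] runs in the opposite direction to ours: it embeds a reversible process in an irreversible one to accelerate mixing. Closer to our question are intertwinings between Markov chains with related spectra [15, 16]. There the link between the two chains is a stochastic kernel. We require a $*$-homomorphism, so that the small model is literally a part of the large one, and classically this forces reversibility.

Our construction uses coherent quantum absorbers [17], the continuity of Stinespring dilations [18, 19], an idea from nilpotent approximation of operators [20], and the known form of KMS-symmetric generators [4–6]. We indicate where each enters.

### 1.2 Structure and summary of main results

Section 2 states the problems and records the cases in which detailed balance is preserved. Section 3 builds the tools. The main results follow.

- *Approximate reductions.* Theorem 1 (Sec. 4) shows that every generator on an $n$-level system is, to relative error $\epsilon$, the subsystem dynamics of a KMS detailed-balanced model with an environment of dimension $O(n^2\epsilon^{-7})$.
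- *Exact reductions.* For nondegenerate generators, Theorem 2 (Sec. 5) removes the error on any invariant space of observables where the generator is diagonalizable with real spectrum. Theorem 3 deduces the classification.

Section 6 treats Markov chains and a GNS example, and Sec. 7 lists open questions. Two technical proofs are given in Appendix A.

## 2 Quantum semigroups with outputs in detailed balance

### 2.1 Dynamical setting and problem statement

All spaces are finite-dimensional, and $\mathscr A\subseteq M_n$ is a unital $*$-algebra. We work in the Heisenberg picture. A *generator* is a linear map $\mathcal K=\mathcal L^\dagger$ on $\mathscr A$ such that $e^{t\mathcal K}$ is unital and completely positive (UCP) for $t\ge0$. Operators carry the operator norm, and maps carry the completely bounded norm. The identity map is $\mathcal I$, and for a state $\tau$ we write $\Pi_\tau(X)\equiv\operatorname{tr}(\tau X)\mathbb 1$.

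A *quantum semigroup with output* (QSO) is a triple $(\mathscr A,\mathcal K,\{O_i\})$ with Hermitian outputs $O_i$, among which we always count $\mathbb 1$. All initial states are allowed. The observable space and output algebra are
$$\mathscr N^\perp\equiv\operatorname{span}\{\mathcal K^j(O_i):j\ge0\},\qquad \mathscr O\equiv\operatorname{alg}(\mathscr N^\perp).$$
The restriction of $\mathcal K$ to $\mathscr N^\perp$ is the minimal linear model.

If $\mathbb E$ is a faithful conditional expectation onto a subalgebra $\mathscr B$, then $\check{\mathcal K}\equiv\mathbb E\mathcal K|_{\mathscr B}$ is a generator [8, Theorem 4]. For $\mathscr B=\mathscr O$, we call any QSO isomorphic to $(\mathscr O,\check{\mathcal K},\{O_i\})$ an *observable reduction*. The procedure in [8] takes $\mathbb E$ trace-preserving. We allow any faithful choice, since all of them give $\check{\mathcal K}=\mathcal K$ on $\mathscr N^\perp$.

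**Definition 1 (Detailed balance).** A generator obeys *KMS detailed balance* if, for some full-rank state $\sigma\in\mathscr A$, it is self-adjoint with respect to
$$\langle X,Y\rangle_\sigma\equiv\operatorname{tr}(\sigma^{1/2}X^\dagger\sigma^{1/2}Y).$$
It obeys *GNS detailed balance* if the same holds for $\operatorname{tr}(\sigma X^\dagger Y)$.

No time-reversal operation enters this definition. The GNS condition implies the KMS one [3]. The KMS product is real on Hermitian operators and satisfies $|\langle X,Y\rangle_\sigma|\le\|X\|\|Y\|$.

**Problem 1: Exact reductions.** *Determine which QSOs are observable reductions of a QSO obeying KMS detailed balance.*

For an environment $\mathcal H_E$, let $\iota(X)\equiv X\otimes\mathbb 1_E$. A generator $\tilde{\mathcal K}$ on $M_n\otimes\mathfrak B(\mathcal H_E)$ is an *$\epsilon$-lift* of $\mathcal K$ if
$$\|\tilde{\mathcal K}\iota-\iota\mathcal K\|\le\epsilon\quad\text{on }\mathscr A.$$
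For $\mathscr A=M_n$ and $\epsilon=0$, this says that $\operatorname{tr}_E\tilde{\mathcal L}(\rho)=\mathcal L(\operatorname{tr}_E\rho)$ for *every* joint state $\rho$, the equilibrium state included.

**Problem 2: Approximate reductions.** *Determine which generators have, for every $\epsilon>0$, an $\epsilon$-lift obeying KMS detailed balance.*

### 2.2 Nondegenerate generators

**Definition 2 (Nondegeneracy).** A map $\mathcal T$ on $\mathscr A$ is *strictly CP* if $\mathcal T-\delta\Pi_\tau$ is CP for some $\delta\in(0,1)$ and some full-rank state $\tau\in\mathscr A$. A generator $\mathcal K$ is *nondegenerate* if $\mathcal I+\mathcal K/r$ is strictly CP for some $r>0$, and hence for all larger $r$.

On $M_n$ this means that the Kossakowski matrix is positive definite. On a commutative algebra it means that all transition rates are positive.

**Lemma 1.** *(i) For Hermitian $Z,Z'$, the map $\|Z\|\|Z'\|\,\Pi_\sigma+Z\langle Z',\cdot\rangle_\sigma$ is CP.*

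*(ii) A nondegenerate generator remains one under small Hermiticity-preserving perturbations that annihilate $\mathbb 1$.*

*(iii) If $\mathcal T$ is unital and strictly CP with constant $\delta$, it has a full-rank invariant state $\omega$, and $\|\mathcal T^\ell-\Pi_\omega\|\le2(1-\delta)^\ell$.*

*Proof.* For $\|Z\|=\|Z'\|=1$, the map in (i) equals $\frac12\sum_\pm(\mathbb 1\pm Z)\langle\mathbb 1\pm Z',\cdot\rangle_\sigma$. Each term is a positive operator times a positive functional. The maps $Z\langle Z',\cdot\rangle_\tau$ span the Hermiticity-preserving maps over $\mathbb R$, which gives (ii).

For (iii), write $\mathcal T=(1-\delta)\mathcal T'+\delta\Pi_\tau$ with $\mathcal T'$ UCP. Any invariant state obeys $\omega\ge\delta\tau$. The map $\mathcal T^\ell-(1-\delta)^\ell\mathcal T'^\ell$ has range in $\mathbb C\mathbb 1$, so
$$\mathcal T^\ell-\Pi_\omega=(\mathcal I-\Pi_\omega)\mathcal T^\ell=(1-\delta)^\ell(\mathcal I-\Pi_\omega)\mathcal T'^\ell.\qquad\square$$

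### 2.3 State-preserving reductions and their limitations

The classical argument extends as follows.

**Proposition 1.** *If $\mathcal K$ obeys KMS detailed balance for $\sigma$, and $\mathbb E^\dagger(\sigma)=\sigma$, then $\mathbb E\mathcal K|_{\mathscr B}$ obeys KMS detailed balance.*

*Proof.* In the Wedderburn decomposition of $\mathscr B$ we have $\sigma=\bigoplus_k\sigma_k\otimes\tau_k$, where the states $\tau_k$ define $\mathbb E$. For $X\in\mathscr B$, the operator $\sigma^{1/2}X^\dagger\sigma^{1/2}$ is therefore fixed by $\mathbb E^\dagger$. Hence $\langle X,\mathbb E\mathcal KY\rangle_\sigma=\langle X,\mathcal KY\rangle_\sigma$. On $\mathscr B$, this inner product is the KMS product of $\bigoplus_k\sigma_k$. $\square$

By [11], such an $\mathbb E$ exists exactly when $\mathscr B$ is invariant under the modular flow $X\mapsto\sigma^{it}X\sigma^{-it}$. This is automatic if $\mathscr A$ is commutative.

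Suppose that $\mathscr A=M_n$ and that $\sigma$ is the only stationary state. Proposition 1 then covers the reachable reductions of [8], because $\sigma$ lies in the reachable space. It also covers reductions by weak symmetries, because these commute with $\sigma$. It does not cover output algebras in general.

*Example 1.* On a qutrit, take $Z=\operatorname{diag}(1,0,-1)$ and
$$\sigma^{1/2}=\frac1{\sqrt{75}}\begin{pmatrix}4&3&0\\3&4&0\\0&0&5\end{pmatrix},\qquad \mathcal K=75\big(\Pi_\sigma+Z\langle Z,\cdot\rangle_\sigma-\mathcal I\big).$$
Since $\operatorname{tr}(\sigma Z)=0$, Lemma 1(i) shows that $\mathcal K$ is a generator. It is visibly KMS self-adjoint. The populations $P_j=|j\rangle\langle j|$ satisfy $\mathcal K(P_j)=\sum_iQ_{ij}P_i$, with
$$Q=\begin{pmatrix}-34&34&0\\25&-50&25\\9&16&-25\end{pmatrix}.$$
The observable reduction for these outputs is the Markov chain $Q$. Its stationary law is uniform, and a current equal to $3$ flows around the cycle $1\to2\to3\to1$. The transition $3\to1$ even lacks a reverse.

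## 3 Detailed-balanced lifts: Fundamentals

We first construct a lift at zero temperature, whose dynamics only descends through a sequence of levels. We then warm it slightly.

### 3.1 Funnels and their heating

**Definition 3 (Funnel).** A UCP map $\mathcal F(Y)=\sum_aA_a^\dagger YA_a$ on $\mathfrak B(\mathcal H)$ is a *funnel with base $\mathcal H_0$* if there is an orthogonal decomposition $\mathcal H=\mathcal H_0\oplus\dots\oplus\mathcal H_q$ such that every $A_a$

- maps $\mathcal H_j$ into $\mathcal H_0\oplus\dots\oplus\mathcal H_{j-1}$ for $j\ge1$, and
- leaves $\mathcal H_0$ invariant and is Hermitian on it.

**Lemma 2 (Heating).** *Let $\mathcal F$ be a funnel. Let $h_\xi>0$ be operators on $\mathcal H_0$ with $h_\xi\to\mathbb 1$ as $\xi\downarrow0$, and set*
$$s_\xi\equiv h_\xi\oplus\xi\mathbb 1\oplus\dots\oplus\xi^q\mathbb 1,\qquad\sigma_\xi\equiv s_\xi^2/\operatorname{tr}s_\xi^2.\tag{1}$$
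*There are generators $\mathcal K_\xi$, obeying KMS detailed balance for $\sigma_\xi$, such that $\mathcal K_\xi\to\mathcal F-\mathcal I$.*

*Proof.* Consider the antilinear involution $A^\sharp\equiv s_\xi A^\dagger s_\xi^{-1}$. If $A^\sharp=A$ and $B^\sharp=B$, cyclicity of the trace shows that $Y\mapsto A^\dagger YB$ is KMS self-adjoint.

Split $A_a=D_a+U_a$, where $D_a$ is the Hermitian block on $\mathcal H_0$ and $U_a$ is strictly block upper triangular. Then $D_a^\sharp\to D_a$ and $U_a^\sharp=O(\xi)$. The operators
$$A_{a,\xi}\equiv\tfrac12(D_a+D_a^\sharp)+U_a+U_a^\sharp$$
are thus fixed by $\sharp$ and converge to $A_a$. In particular, $S\equiv\sum_aA_{a,\xi}^\dagger A_{a,\xi}\to\mathbb 1$.

We complete these jumps to a generator as in [4–6]. In an eigenbasis of $s_\xi$ with eigenvalues $s_i$, put
$$G_{ij}\equiv\frac{s_i}{s_i+s_j}S_{ij}.$$
Then $G^\sharp=G$ and $G+G^\dagger=S$. Every entry of $G-\mathbb 1/2$ is bounded in modulus by the same entry of $S-\mathbb 1$, so $G\to\mathbb 1/2$. The required generator is
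$$\mathcal K_\xi(Y)\equiv\sum_aA_{a,\xi}^\dagger YA_{a,\xi}-G^\dagger Y-YG.\qquad\square$$

### 3.2 A funnel that tracks the target dynamics

Let $\mathcal T$ be unital and strictly CP on $M_n$, with $\delta,\omega$ as in Lemma 1(iii). Suppose that traceless Hermitian operators $R_1,\dots,R_d$ satisfy
$$\mathcal T^\dagger(R_k)=(1-2p_k)R_k,\qquad p_k\ge0,\qquad p_0\equiv1-\sum_{k=1}^dp_k\ge0.\tag{2}$$
The case $d=0$ is allowed. Fix $\eta>0$ so small that
$$\omega_w\equiv\omega+\eta\sum_kw_kR_k$$
is a state for every $w\in\{\pm1\}^d$. Let $\mathcal W_0$ have orthonormal basis $\{|w\rangle\}$, and define
$$\phi_0(X)\equiv\sum_w\operatorname{tr}(\omega_wX)\,|w\rangle\langle w|.$$
For $\ell\ge1$, let $\mathcal W\equiv\mathcal W_0\oplus\mathcal W_1\oplus\dots\oplus\mathcal W_\ell$, with $\mathcal W_j=\mathbb C^n$ for $j\ge1$. Define the UCP map
$$\phi(X)\equiv\phi_0(X)\oplus\mathcal T^{\ell-1}(X)\oplus\dots\oplus\mathcal T(X)\oplus X.\tag{3}$$

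**Lemma 3.** *There is a funnel $\mathcal M$ on $\mathfrak B(\mathcal W)$, with base $\mathcal W_0$, such that*
$$\beta\equiv\|\phi\mathcal T-\mathcal M\phi\|\le2(1-\delta)^\ell.$$

*Proof.* Let $F_k$ flip the sign of $w_k$ on $\mathcal W_0$, and let $F_0$ be the identity there. Take the following Kraus operators, each extended by zero:

- $\sqrt{p_k}F_k$, for $0\le k\le d$;
- $2^{-d/2}|w\rangle\langle i|:\mathcal W_1\to\mathcal W_0$, for all $w$ and $1\le i\le n$;
- the identity matrix $\mathcal W_j\to\mathcal W_{j-1}$, for $2\le j\le\ell$.

They define a funnel. On $\mathcal W_0$ it multiplies the diagonal observable $w_k$ by $1-2p_k$, in agreement with (2). Hence $\phi\mathcal T$ and $\mathcal M\phi$ differ only on $\mathcal W_1$, where they equal $\mathcal T^\ell$ and $\Pi_\omega$ respectively. Apply Lemma 1(iii). $\square$

### 3.3 From tracking maps to subsystems

The map $\phi$ is analogous to a classical intertwining kernel. The main step is to replace it by the homomorphism $\iota$ while keeping a funnel with the same base.

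**Proposition 2 (Dilation of funnels).** *In the setting of Sec. 3.2, for every integer $m\ge1$ there are an environment with $\dim\mathcal H_E\le(m+1)\,n\dim\mathcal W$, an isometry $J:\mathcal W\to\mathbb C^n\otimes\mathcal H_E$, and a funnel $\mathcal F$ on $M_n\otimes\mathfrak B(\mathcal H_E)$ with base $J\mathcal W_0$, such that*
$$J^\dagger\iota(X)J=\phi(X),\qquad\|\mathcal F\iota-\iota\mathcal T\|\le8\sqrt\beta+\frac{12}{\sqrt m}.\tag{4}$$

The proof is in Appendix A.1, and its idea is as follows. As in a coherent absorber [17], the environment collects what the system emits and uses it to keep a subspace $J\mathcal W$ invariant. This leaves the dynamics outside $J\mathcal W$ uncontrolled. Measuring whether the state lies outside would disturb the system. We therefore attach a timer that is certain to expire outside the subspace and can remain at rest inside it, although its two modes of operation are close in norm. On expiry the environment is reset. This returns the joint state to $J\mathcal W$ without acting on the system.

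## 4 Approximate reductions

These tools solve Problem 2.

**Theorem 1 (Approximate lifts).** *Let $\mathcal K$ be any generator on $\mathscr A\subseteq M_n$, normalized so that $\|\mathcal K\|\le1$, and let $0<\epsilon<1$. Then $\mathcal K$ has an $\epsilon$-lift obeying KMS detailed balance, with*
$$\dim\mathcal H_E\le Cn^2\epsilon^{-7},$$
*where $C$ is an absolute constant.*

*Proof.* Let $\mathbb E_{\mathscr A}:M_n\to\mathscr A$ be the trace-preserving conditional expectation. For an integer $r\ge2$, set
$$\mathcal T\equiv(1-r^{-2})\,e^{\mathcal K/r}\mathbb E_{\mathscr A}+r^{-2}\,\Pi_{\mathbb 1/n}.$$
This map is strictly CP with $\delta=r^{-2}$, and $\|r(\mathcal T-\mathcal I)-\mathcal K\|\le3/r$ on $\mathscr A$.

Apply Proposition 2 with $d=0$, $\ell=r^3$ and $m=r^4$. Since $\beta\le2e^{-r}$, we obtain $r\|\mathcal F\iota-\iota\mathcal T\|=O(1/r)$. By Lemma 2 with $h_\xi=\mathbb 1$, the generator $r\mathcal K_\xi$ is an $O(1/r)$-lift for small enough $\xi$. Finally,
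$$\dim\mathcal H_E\le(r^4+1)\,n\,(1+nr^3)\le4n^2r^7.$$
All constants are absolute, so $r=O(1/\epsilon)$ suffices. $\square$

For any $\epsilon$-lift, Duhamel's formula gives $\|e^{t\tilde{\mathcal K}}\iota-\iota e^{t\mathcal K}\|\le\epsilon t$. Take $\mathscr A=M_n$, and consider an experiment of total duration $t$ that intervenes at fixed times on the system and a private quantum memory. The interventions commute with $\iota$, so the errors of successive intervals add. Every outcome probability is within $\epsilon t$ of that predicted by $\mathcal K$, whatever the initial joint state.

*Remark 1.* Theorem 1 fails for GNS detailed balance. If an $\epsilon$-lift obeys that condition, the marginal $\omega$ of its equilibrium state satisfies
$$\big|\operatorname{tr}[\omega X^\dagger\mathcal K(Y)]-\operatorname{tr}[\omega\mathcal K(X)^\dagger Y]\big|\le2\epsilon\|X\|\|Y\|.$$
For the chain in Example 1, letting $\epsilon\to0$ would produce a reversible stationary law, which does not exist.

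## 5 Exact reductions

### 5.1 Exact lifts on invariant subspaces

To remove the error we use a finite-rank correction whose size does not depend on the dimension of the environment. The proof is in Appendix A.2.

**Lemma 4 (Correction).** *Let $\mathcal G$ be a generator obeying KMS detailed balance for $\sigma$. Let $\mathbb 1,Y_1,\dots,Y_d$ be mutually KMS-orthogonal Hermitian contractions, with $\langle Y_k,Y_k\rangle_\sigma\ge\nu>0$. Suppose that $\|\mathcal GY_k-\mu_kY_k\|\le\kappa$ with $\mu_k$ real, and put $c\equiv3d^2\kappa/\nu^2$. Then there is a KMS self-adjoint map $\mathcal C$ such that*
$$\mathcal C(\mathbb 1)=0,\qquad(\mathcal G+\mathcal C)Y_k=\mu_kY_k,\qquad\|\mathcal C\|\le c,$$
*and $\mathcal C+c\,\Pi_\sigma$ is CP.*

**Theorem 2 (Exact lifts).** *Let $\mathcal K$ be a nondegenerate generator on $\mathscr A\subseteq M_n$. Let $\mathscr V\ni\mathbb 1$ be a $\dagger$-closed invariant subspace on which $\mathcal K$ is diagonalizable with real eigenvalues. For every $\epsilon>0$, there is a nondegenerate $\epsilon$-lift $\tilde{\mathcal K}$ obeying KMS detailed balance such that*
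$$\tilde{\mathcal K}(X\otimes\mathbb 1)=\mathcal K(X)\otimes\mathbb 1,\qquad\forall X\in\mathscr V.\tag{5}$$

*Proof.* *Step 1: preparing the generator.* Write $\mathcal K=r_0(\mathcal T_0-\mathcal I)$ with $\mathcal T_0$ strictly CP. Then $r_0(\mathcal T_0\mathbb E_{\mathscr A}-\mathcal I)$ is a nondegenerate extension to $M_n$, so we may assume $\mathscr A=M_n$.

Let $\mathcal P$ be the Hilbert–Schmidt projection onto $\mathscr V$. Replacing $\mathcal K$ by $\mathcal K-\theta(\mathcal I-\mathcal P)$ leaves it unchanged on $\mathscr V$ and shifts its spectrum on $M_n/\mathscr V$ by $-\theta$. By Lemma 1(ii), a suitable small real $\theta$ preserves nondegeneracy, changes $\mathcal K$ by at most $\epsilon/2$, and makes the spectra on $\mathscr V$ and $M_n/\mathscr V$ disjoint. After this replacement, the remaining generalized eigenspaces form a $\dagger$-closed invariant complement of $\mathscr V$.

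Choose a Hermitian eigenbasis $X_0=\mathbb 1,X_1,\dots,X_d$ of $\mathscr V$, with $\|X_k\|=1$ and eigenvalues $\lambda_k$. Let $\omega$ be the stationary state. Lemma 1(iii) gives $\lambda_k<0$ and $\operatorname{tr}(\omega X_k)=0$ for $k\ge1$. For these $k$, define $R_k$ by requiring that $\operatorname{tr}(R_kX_l)=\delta_{kl}$ and that $\operatorname{tr}(R_k\,\cdot)$ vanish on the complement. Then $R_k$ is Hermitian and traceless, and $\mathcal K^\dagger R_k=\lambda_kR_k$.

*Step 2: setting some noise aside.* Choose $0<\gamma<\epsilon/8$ so small that
$$\mathcal K'\equiv\mathcal K-\gamma(\Pi_\omega-\mathcal I)$$
is nondegenerate and $\mu_k\equiv\lambda_k+\gamma<0$ for $k\ge1$. We have $\mathcal K'X_k=\mu_kX_k$ and $\mathcal K'^\dagger R_k=\mu_kR_k$. For large $r$, the map $\mathcal T\equiv\mathcal I+\mathcal K'/r$ is strictly CP, preserves $\omega$, and satisfies (2) with $p_k=-\mu_k/(2r)$. Fix such an $r$, and then fix $\eta$ as in Sec. 3.2.

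Put $\nu\equiv\eta^2/2$, and choose $0<\kappa<\gamma$ with $c=3d^2\kappa/\nu^2<\gamma$. Only now choose $\ell$ and $m$, so large that the funnel in Proposition 2 satisfies
$$\|r(\mathcal F-\mathcal I)\iota-\iota\mathcal K'\|<\kappa.\tag{6}$$

*Step 3: choosing the equilibrium state.* Let $Y_k\equiv\iota(X_k)$. By (4), the compression of $Y_k$ to the base of the funnel is diagonal, with entries $x_0(w)=1$ and $x_k(w)=\eta w_k$ for $k\ge1$.

Define $s$ as in (1), with a real diagonal matrix $h$ in the first block. Consider the real polynomials
$$g_{kl}(\xi,h)\equiv\operatorname{tr}(sY_ksY_l),\qquad0\le k<l\le d.$$
At $\xi=0$ they equal $\sum_wh_{ww}^2\,x_k(w)x_l(w)$. The products $x_kx_l$ with $k<l$ are nonzero multiples of distinct nontrivial characters of $\{\pm1\}^d$. Hence $g(0,\mathbb 1)=0$, and the derivative of $g$ in $h$ at that point is surjective.

The implicit function theorem gives $h_\xi\to\mathbb 1$ with $g(\xi,h_\xi)=0$. For the corresponding states $\sigma_\xi$, the operators $Y_0,\dots,Y_d$ are exactly KMS-orthogonal, and $\langle Y_k,Y_k\rangle_{\sigma_\xi}\to\eta^2$ for $k\ge1$.

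By Lemma 2 and (6), we may fix $\xi>0$ such that $\sigma\equiv\sigma_\xi$ and $\mathcal G\equiv r\mathcal K_\xi$ satisfy
$$\|\mathcal G\iota-\iota\mathcal K'\|\le\kappa,\qquad\langle Y_k,Y_k\rangle_\sigma\ge\nu.$$

*Step 4: removing the error.* Take $\mathcal C$ from Lemma 4, and set
$$\tilde{\mathcal K}\equiv\mathcal G+\big(\mathcal C+\gamma\Pi_\sigma-\gamma\mathcal I\big).$$
Since $c<\gamma$, the bracket is a nondegenerate generator. So is $\tilde{\mathcal K}$, because Kossakowski matrices add. Every term is KMS self-adjoint. For $k\ge1$ we have $\Pi_\sigma Y_k=0$, and thus
$$\tilde{\mathcal K}Y_k=(\mu_k-\gamma)Y_k=\lambda_kY_k.$$
This proves (5). Including Step 1, the total error is at most $\epsilon/2+\kappa+c+2\gamma<\epsilon$. $\square$

### 5.2 Classification of reduced models

The observable space of any observable reduction generates its whole algebra. It therefore suffices to consider QSOs with this property.

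**Theorem 3 (Reductions of detailed-balanced models).** *Let $(\mathscr A,\mathcal K,\{O_i\})$ be a QSO with nondegenerate generator and $\operatorname{alg}(\mathscr N^\perp)=\mathscr A$. The following are equivalent:*

*(i) It is an observable reduction, for some faithful conditional expectation, of a finite-dimensional QSO obeying KMS detailed balance.*

*(ii) The restriction of $\mathcal K$ to $\mathscr N^\perp$ is diagonalizable with real eigenvalues.*

*If these conditions hold and $\mathscr N^\perp=\mathscr A$, the larger generator can be chosen nondegenerate and leaving its output algebra invariant, so that the choice of conditional expectation is immaterial.*

*Proof.* Reduction preserves the observable space and the action of the generator on it. Under (i), this action is the restriction of a self-adjoint operator to an invariant subspace, which gives (ii).

Assume (ii). If $\mathscr N^\perp=\mathscr A$, apply Theorem 2 with $\mathscr V=\mathscr A$ and take the outputs $\iota(O_i)$. This also proves the last assertion.

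In general, let $\mathfrak X$ be the real affine space of Hermiticity-preserving maps on $\mathscr A$ that agree with $\mathcal K$ on $\mathscr N^\perp$. By Lemma 1(ii), $\mathcal K$ is interior to a full-dimensional simplex in $\mathfrak X$ whose vertices $\mathcal K_j$ are nondegenerate generators. Apply Theorem 2 to each vertex with $\mathscr V=\mathscr N^\perp$, obtaining lifts $\tilde{\mathcal K}_j$ and embeddings $\iota_j$.

Let $\mathbb E_j$ be the trace-preserving conditional expectation onto $\iota_j(\mathscr A)\simeq\mathscr A$. The maps $\mathbb E_j\tilde{\mathcal K}_j\iota_j$ lie in $\mathfrak X$, within $\epsilon$ of the vertices. For small $\epsilon$ we therefore have
$$\mathcal K=\sum_ja_j\,\mathbb E_j\tilde{\mathcal K}_j\iota_j,\qquad a_j>0,\qquad\sum_ja_j=1.$$
The generator $\bigoplus_j\tilde{\mathcal K}_j$ obeys KMS detailed balance on the direct sum of the algebras. With outputs $\bigoplus_j\iota_j(O_i)$, its output algebra is the diagonal copy of $\mathscr A$. The faithful conditional expectation $\bigoplus_jY_j\mapsto\sum_ja_j\mathbb E_j(Y_j)$ reduces it to $\mathcal K$. $\square$

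## 6 Illustrative applications

### 6.1 Irreversible Markov chains inside an equilibrium model

Let $Q$ be a rate matrix on $n$ states with positive off-diagonal entries. Theorems 2 and 3, applied to the diagonal algebra, give the following.

**Corollary 1.** *The matrix $Q$ is diagonalizable with real eigenvalues if and only if there are a finite-dimensional generator $\tilde{\mathcal K}$ obeying KMS detailed balance, and nonzero orthogonal projections $P_1,\dots,P_n$ summing to $\mathbb 1$, such that*
$$e^{t\tilde{\mathcal K}}(P_j)=\sum_i(e^{tQ})_{ij}P_i,\qquad\forall t\ge0.$$

Repeated projective measurements of $\{P_i\}$, starting in equilibrium, then have exactly the statistics of the stationary chain $Q$. Rate matrices with distinct real eigenvalues form a nonempty open set. For $n\ge3$, reversible ones lie in a proper algebraic subset. Almost all chains in that open set thus carry stationary currents.

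The measurements are not passive. By Proposition 1, a current can occur only if some $P_i$ fails to commute with the equilibrium state.

### 6.2 A qubit coupled to a two-level fluctuator

GNS detailed balance passes to every invariant subalgebra, since its inner product depends only on the restricted state. An output algebra need not be invariant, however, and this is enough to break inheritance.

**Proposition 3.** *There is a QSO on $M_2\oplus M_2$ obeying GNS detailed balance, with $\mathscr O\simeq M_2$, such that no generator on $\mathscr O$ that agrees with it on $\mathscr N^\perp$ obeys KMS detailed balance.*

*Proof.* In terms of Pauli matrices, let
$$X_\pm\equiv\sqrt2\,\sigma_z\pm\sigma_x-\mathbb 1,\qquad O_\pm\equiv X_\pm\oplus X_\pm,$$
$$\sigma\equiv\tfrac18(3\cdot\mathbb 1+X_+)\oplus\tfrac18(3\cdot\mathbb 1+X_-).$$
The state $\sigma$ has full rank. It is thermal for a spin whose transverse field is reversed by a classical bit, and its spin marginal is $\omega=\frac12(\mathbb 1+\sigma_z/\sqrt2)$.

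Direct calculation gives $\operatorname{tr}(\omega X_\pm)=\operatorname{tr}(\omega X_+X_-)=0$. In each block, one of $X_\pm$ commutes with $\sigma$. Hence
$$\operatorname{tr}(\sigma O_+\sigma^{it}O_-\sigma^{-it})=\operatorname{tr}(\omega X_+X_-)=0,\qquad\forall t.$$
The spans $\mathscr U_\pm$ of the modular orbits of $O_\pm$ are therefore GNS-orthogonal to each other and to $\mathbb 1$. Being modular-invariant, they have the same orthogonal projections $\mathcal P_\pm$ in the GNS and KMS products. Being $\dagger$-closed, they have Hermiticity-preserving projections. By Lemma 1(ii), for small $a>0$,
$$\mathcal K\equiv\Pi_\sigma-\mathcal I+a(\mathcal P_+-\mathcal P_-)$$
is a generator obeying GNS detailed balance, with $\mathcal KO_\pm=(-1\pm a)O_\pm$. The outputs $\mathbb 1,O_\pm$ generate the diagonal copy of $M_2$.

Suppose that a generator on $M_2$ had these eigenoperators and eigenvalues, and obeyed KMS detailed balance for a state $\rho$. Then $\mathbb 1,X_+,X_-$ would be KMS-orthogonal. The conditions $\operatorname{tr}(\rho X_\pm)=0$ and $\operatorname{tr}\rho=1$ give
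$$\rho^{1/2}=b\mathbb 1+y\sigma_y+z\sigma_z,\qquad4bz=1/\sqrt2,\qquad2(b^2+y^2+z^2)=1.$$
It follows that
$$\langle X_+,X_-\rangle_\rho=2b^2-2y^2+6z^2-1=\Big(2b-\frac1{2b}\Big)^2.$$
For full-rank $\rho$ we have $2b=\operatorname{tr}\rho^{1/2}>1$, so this is positive, a contradiction. $\square$

## 7 Conclusions and outlook

Among reduced models with nondegenerate noise, KMS detailed balance of the original dynamics leaves only one trace: the minimal linear model is diagonalizable with real spectrum. Under an arbitrarily small error it leaves none. When the reduced model must remain in detailed balance, as for a Gibbs sampler, Proposition 1 gives a remedy. One closes $\mathscr N^\perp$ under the modular flow before generating the algebra, and uses the state-preserving conditional expectation.

Several questions remain open.

(i) Our exact construction spends a little full-rank noise on the final correction. We do not know which degenerate generators have exact lifts, although Example 1 shows that some irreversible ones do.

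(ii) Our lifts have nearly singular equilibrium states and no locality structure. It would be useful to know what survives for quasi-local generators at a fixed temperature.

(iii) Under GNS detailed balance, Remark 1 gives a robust constraint, while Proposition 3 shows that inheritance can still fail. The analogue of Theorem 3 in this case is unknown to us.

## Appendix A: Technical proofs

### A.1 Proof of Proposition 2

We use the following form of Stinespring continuity [18, Theorem 1], [19, Proposition 1]. Let $V_1,V_2:\mathcal W\to\mathbb C^n\otimes\mathcal H_F$ be Stinespring isometries of two UCP maps $M_n\to\mathfrak B(\mathcal W)$ at distance $\beta$, with $\dim\mathcal H_F\ge2n\dim\mathcal W$. Then some unitary $U$ on $\mathcal H_F$ satisfies
$$\|(\mathbb 1\otimes U)V_1-V_2\|\le\sqrt\beta.\tag{7}$$
We also need two elementary lemmas.

**Lemma 5.** *If two isometries satisfy $\|A-B\|\le\theta$, there is a unitary $Z$ with $ZA=B$ and $\|Z-\mathbb 1\|\le4\theta$.*

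*Proof.* For $\theta\ge1/2$, any unitary with $ZA=B$ will do. Otherwise let $Z_0\equiv BA^\dagger+(\mathbb 1-BB^\dagger)(\mathbb 1-AA^\dagger)$. The operator
$$Z_0-\mathbb 1=B(A-B)^\dagger-(\mathbb 1-BB^\dagger)(A-B)A^\dagger$$
has norm at most $2\theta<1$. Since $Z_0A=B$ and $Z_0^\dagger B=A$, we have $|Z_0|A=A$. The unitary $Z\equiv Z_0|Z_0|^{-1}$ thus maps $A$ to $B$, and $\|Z-Z_0\|=\|\mathbb 1-|Z_0|\|\le2\theta$. $\square$

The next lemma provides the timer. It is an explicit instance of the fact that nilpotent operators can approximate operators with nonzero eigenvalues [20].

**Lemma 6.** *On $\mathbb C^{m+1}$ there are operators $N_0,N_1$ and unit vectors $u_0,u_1$ such that:*

*(i) $N_a^\dagger N_a+|u_a\rangle\langle u_a|=\mathbb 1$ for $a=0,1$;*

*(ii) $N_0$ is nilpotent;*

*(iii) $u_1\perp|0\rangle$, and $N_1$ is the direct sum of $|0\rangle\langle0|$ and a nilpotent operator on $|0\rangle^\perp$;*

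*(iv) $\|N_0-N_1\|+\|u_0-u_1\|\le6/\sqrt m$.*

*Proof.* Set $N_a\equiv U_a(\mathbb 1-|u_a\rangle\langle u_a|)$, where
$$u_0=\frac1{\sqrt{m+1}}\sum_{j=0}^m|j\rangle,\qquad U_0=\sum_{j=0}^me^{2\pi ij/(m+1)}|j\rangle\langle j|,$$
$$u_1=\frac1{\sqrt m}\sum_{j=1}^m|j\rangle,\qquad U_1=\sum_{j=0}^me^{2\pi ij/m}|j\rangle\langle j|.$$
Property (i) is immediate. The unitary $U_0$ cyclically permutes the Fourier basis $\{U_0^ku_0\}$, and $N_0$ cuts this cycle at $u_0$. This proves (ii), and the same argument on $|0\rangle^\perp$ proves (iii).

Finally, $\|U_0-U_1\|\le2\pi/(m+1)\le\pi/\sqrt m$. The distance between the rank-one projections is at most $\|u_0-u_1\|\le1/\sqrt m$. These bounds give (iv). $\square$

*Proof of Proposition 2.* *Step 1: the absorber.* Let $J':\mathcal W\to\mathcal H'\equiv\mathbb C^n\otimes\mathcal H_{E'}$ be a Stinespring isometry of $\phi$, with $\dim\mathcal H_{E'}\le n\dim\mathcal W$. By (3), its restriction to $\mathcal W_\ell$ dilates the identity map. Hence, for some unit vector $e$,
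$$\mathbb C^n\otimes e=J'\mathcal W_\ell\subseteq J'\mathcal W.\tag{8}$$

Let $K_b$ be Kraus operators of $\mathcal T$, and let $M_b$ be those of $\mathcal M$ from Lemma 3. Pad both lists with zeros to a common length of at least $2n\dim\mathcal W$. Define
$$V\equiv\sum_b(K_b\otimes\mathbb 1_{E'})\otimes|b\rangle,\qquad V_1\equiv VJ',\qquad V_2\equiv\sum_bJ'M_b\otimes|b\rangle.$$
The isometries $V_1$ and $V_2$ dilate $\phi\mathcal T$ and $\mathcal M\phi$. By (7) and Lemma 5, there are unitaries $U,Z$ with $Z(\mathbb 1\otimes U)V_1=V_2$ and $\|Z-\mathbb 1\|\le4\sqrt\beta$.

Write $Z(\mathbb 1\otimes U)V=\sum_bT_b\otimes|b\rangle$, and let $\mathcal S(X)\equiv\sum_bT_b^\dagger(X\otimes\mathbb 1_{E'})T_b$. This map is UCP. Since $U$ does not act on $\mathbb C^n$,
$$T_bJ'=J'M_b,\qquad\|\mathcal S-\mathcal T(\cdot)\otimes\mathbb 1_{E'}\|\le8\sqrt\beta.\tag{9}$$

*Step 2: the timer.* Put $\mathcal H_E\equiv\mathcal H_{E'}\otimes\mathbb C^{m+1}$, $J\equiv J'\otimes|0\rangle$ and $P\equiv J'J'^\dagger$. Define
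$$C\equiv P\otimes N_1+P^\perp\otimes N_0,\qquad D\equiv P\otimes\langle u_1|+P^\perp\otimes\langle u_0|,$$
so that $C^\dagger C+D^\dagger D=\mathbb 1$. For an orthonormal basis $\{|i\rangle\}$ of $\mathcal H_{E'}$, let $\mathcal F$ have Kraus operators
$$A_b\equiv(T_b\otimes\mathbb 1)\,C,\qquad B_{b,i}\equiv\big(\mathbb 1_n\otimes|e\rangle\langle i|\otimes|0\rangle\big)\,T_bD.$$
Then
$$\mathcal F\iota(X)=C^\dagger(\mathcal S(X)\otimes\mathbb 1)C+D^\dagger\mathcal S(X)D.\tag{10}$$
In particular, $\mathcal F$ is unital.

If the column isometry $(C;D)$ is replaced by $(\mathbb 1\otimes N_0;\mathbb 1\otimes\langle u_0|)$, the right side of (10) becomes $\mathcal S(X)\otimes\mathbb 1$. By Lemma 6(iv), the two isometries differ by at most $6/\sqrt m$, so the two maps differ by at most $12/\sqrt m$. Together with (9), this proves (4).

*Step 3: the funnel property.* Choose an orthonormal basis $f_0,\dots,f_m$ in which $N_0$ is strictly upper triangular. Likewise choose $f'_1,\dots,f'_m$ for $N_1$ on $|0\rangle^\perp$. Order the summands of $\mathbb C^n\otimes\mathcal H_E$ in three consecutive groups:

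1. $J\mathcal W_0,\dots,J\mathcal W_\ell$;
2. $P\mathcal H'\otimes f'_1,\dots,P\mathcal H'\otimes f'_m$;
3. $P^\perp\mathcal H'\otimes f_0,\dots,P^\perp\mathcal H'\otimes f_m$.

On the first group $A_bJ=JM_b$, which has the required form by Lemma 3. On the second group, $T_b$ preserves $P\mathcal H'$ by (9), while $N_1$ lowers the index. On the third group, $N_0$ lowers the index, and any component that $T_b$ moves into $P\mathcal H'$ belongs to the first two groups.

Each $B_{b,i}$ vanishes on the first group because $u_1\perp|0\rangle$, and has range in the first group by (8). Thus $\mathcal F$ is a funnel with base $J\mathcal W_0$. $\square$

### A.2 Proof of Lemma 4

Put $\nu_k\equiv\langle Y_k,Y_k\rangle_\sigma$ and $Z_k\equiv\mu_kY_k-\mathcal GY_k$. Each $Z_k$ is Hermitian, has norm at most $\kappa$, and is orthogonal to $\mathbb 1$. Since $\mathcal G$ is self-adjoint and the $Y_k$ are orthogonal, the matrix $\langle Y_k,Z_l\rangle_\sigma$ is real symmetric. Define
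$$\mathcal C\equiv\sum_k\frac{Z_k\langle Y_k,\cdot\rangle_\sigma+Y_k\langle Z_k,\cdot\rangle_\sigma}{\nu_k}-\sum_{k,l}\frac{\langle Y_k,Z_l\rangle_\sigma}{\nu_k\nu_l}\,Y_k\langle Y_l,\cdot\rangle_\sigma.$$
This map is self-adjoint, annihilates $\mathbb 1$, and satisfies $\mathcal CY_l=Z_l$.

It is a sum of terms $Z\langle Z',\cdot\rangle_\sigma$ with $Z,Z'$ Hermitian. As $\nu\le1$ whenever $d\ge1$, the products $\|Z\|\|Z'\|$ add up to at most
$$\frac{2d\kappa}{\nu}+\frac{d^2\kappa}{\nu^2}\le c.$$
This bounds $\|\mathcal C\|$, and Lemma 1(i) shows that $\mathcal C+c\,\Pi_\sigma$ is CP. $\square$
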